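# An Approximation Scheme for Multistage Stochastic Facility Location in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

### Abstract

In multistage stochastic facility location, demands and opening prices are revealed over time by a random process that the planner does not influence. Facilities are uncapacitated, may be opened at any stage, and stay open. Only constant-factor approximations were known, even for two stages in the Euclidean plane. We give a polynomial-time approximation scheme for the optimal adaptive policy in every metric of fixed doubling dimension. When the data follow an explicitly given finite-horizon Markov chain, the scheme is deterministic, the prices are arbitrary, and the number of stages is part of the input. When the data are available only through samples, we obtain randomized schemes for any number of independent stages, and for a fixed number of arbitrarily correlated stages. Their running times also depend polynomially on the largest factor by which a price can rise. The main tool is an online transformation that splits any policy, at a $(1+\epsilon)$ loss, among independent agents that each remember a constant number of facilities. Some restriction on the metric is necessary: the 2-stage problem is APX-hard on trees, where the deterministic problem is solvable exactly.

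## 1 Introduction

A planner who builds facilities under uncertainty must decide both where to build and when. Building early may be cheap, while waiting reveals where the demand is. Stochastic programs with recourse model this trade-off. A solution is a *policy*, which chooses what to build in each stage from what has been observed so far.

Shmoys and Swamy [23] showed that a broad class of 2-stage stochastic *linear* programs can be solved to within a factor $1+\epsilon$ from samples alone. For the corresponding *integer* programs they obtained weaker guarantees, including a factor $3.225+\epsilon$ for facility location. Their rounding assigns each requirement to one stage and treats the stages separately. This costs a factor of about 2 over the deterministic problem, and about $k$ when there are $k$ stages [24].

Their work leaves open whether an approximation scheme is possible for the integer program itself. The question only arises where the deterministic problem has one, and for facility location the basic case is a low-dimensional metric. The usual dynamic programs for this case do not carry over. They record how the solution behaves on the boundary of each region, and a stochastic solution may behave differently there in every scenario. Dynamic programming over time fails too, because its state is the set of open facilities.

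**Our Results** We consider uncapacitated facilities that never close, in a metric of fixed doubling dimension, such as $\mathbb R^d$ for fixed $d$. Both the demands and the opening prices may be random. For every fixed $\epsilon>0$ we compute a policy whose expected cost is at most $1+\epsilon$ times that of the best policy, in each of the following models.

- The data follow an explicit finite-horizon Markov chain (Theorem 2.1). The algorithm is deterministic and polynomial in the input size. It allows any number of stages, exponentially many scenarios, and arbitrary prices.
- The stages are independent, and each is given by a black box that supplies samples (Theorem 5.1). The running time is polynomial in the input size, the number of stages, and a bound $\lambda$ on the factor by which a price can rise. This includes the 2-stage model of [23].
- The number of stages is fixed, and the stages are arbitrarily correlated through a black box (Theorem 5.2), as in [24]. The running time is polynomial in the input size and $\lambda$.

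To our knowledge, no approximation scheme was known in any of these models, even for two stages and an explicit list of scenarios in the plane. The degree of our polynomial is exponential in $1/\epsilon$, so the results concern approximability and do not give a practical method.

All three rest on one structural result, Theorem 4.6. It converts any policy, online, into one run by agents that control disjoint territories, remember a constant number of facilities each, and never communicate after they are created. As with the first-stage rounding in [23], the conversion does not look at the demands or the distribution. Its loss does not grow with the number of stages.

One might hope that a deterministic approximation scheme always yields a stochastic one. Theorem 7.1 refutes this unless P = NP: the 2-stage problem is APX-hard on trees.

**Related Work** Ravi and Sinha [22] gave a constant-factor approximation for 2-stage facility location with explicit scenarios. Gupta, Pál, Ravi and Sinha [14] treated black-box distributions with proportional prices, and [23] removed proportionality. The best published 2-stage ratio that we know of is 2.2975, due to Byrka and Srinivasan [4]. For $k$ stages, Swamy and Shmoys [24] obtain a ratio linear in $k$, in time exponential in $k$. All of these results hold in general metrics, where even the deterministic problem has approximation threshold $1.463\ldots$ [12, 15].

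The deterministic problem has approximation schemes in Euclidean space [3, 18], in doubling metrics [10, 7], and in planar graphs [8]. It is polynomially solvable on trees [17]. The adversarial online problem [20] has no constant competitive ratio, even on the line [9], while constant ratios are known for independent, identically distributed arrivals [11]. Those ratios are measured against the offline optimum. Our benchmark is the best policy, as in work on Bayesian selection and matching [2, 21].

We use several known ideas. The random partitions come from Călinescu, Karloff and Rabani [5], as adapted to doubling metrics in [13, 25]. Randomly shifting the scales follows Hochbaum and Maass [16]. The closest work in technique is that of Cohen-Addad, Feldmann and Saulpic [7], who pay extra for a facility in the unlikely event that a ball around it is cut at too high a level. Section 5 uses the observation of Charikar, Chekuri and Pál [6] that rare, expensive scenarios can be set aside when price inflation is bounded. What is new here is a decomposition that unfolds over time, along with the proof that its loss is independent of the horizon.

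Section 2 defines the problem and Section 3 outlines the algorithm. Section 4 proves the main theorem, and Section 5 extends it to black-box distributions. Section 6 lists applications, and Section 7 proves the hardness result.

## 2 The multistage stochastic facility location problem

Let $(V,c)$ be a metric on $n\ge2$ points with rational distances. We assume that it has doubling dimension at most $\delta$, where $\delta\ge1$: every ball can be covered by $2^\delta$ balls of half the radius. We write $B(x,r)$ for a closed ball. The distance $c(X,Y)$ between sets is the least distance between their points, and is $\infty$ if either set is empty.

The *data* of a stage is a pair $\xi=(f,\phi)$. The price of opening a facility at $i$ is $f_i\in[0,\infty]$, and $f(X)=\sum_{i\in X}f_i$. The cost of serving point $j$ from distance $r\in[0,\infty]$ is $\phi_j(r)\in[0,\infty]$. Each $\phi_j$ is nondecreasing and satisfies

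$$\phi_j(\alpha r)\le\alpha^q\phi_j(r)\qquad\text{for all }\alpha\ge1, \tag{1}$$

where $q\ge1$ is a constant. It is specified by its values at the distances $c(j,i)$ and at $\infty$. The standard problem has $\phi_j(r)=d_jr$, where $d_j$ is the demand at $j$ and $0\cdot\infty=0$.

In stage $t$ the planner observes $\xi_t=(f^t,\phi^t)$ and enlarges the set of open facilities from $F_{t-1}$ to $F_t$, where $F_0=\emptyset$. The cost of the stage is

$$f^t(F_t\setminus F_{t-1})+\sum_{j\in V}\phi^t_j\big(c(j,F_t)\big).$$

The data process does not depend on these decisions. A policy may use the whole history observed so far. Let $OPT$ be the least expected total cost of a policy; we assume that it is finite.

A *Markov instance* lists an acyclic directed graph of states, a start state $s_0$, and positive transition probabilities $p(s,s')$ on the arcs. Each state $s$ carries data $(f^s,\phi^s)$. Each stage visits one state, which the planner observes. After state $s$ the process ends with probability $1-\sum_{s'}p(s,s')$. A scenario tree is a special case.

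**Theorem 2.1** *Let $\epsilon\in(0,1]$. Given a Markov instance of doubling dimension at most $\delta$, one can deterministically compute a policy of expected cost at most $(1+\epsilon)OPT$. Computing and executing the policy takes time $n^{O(K)}\cdot\mathrm{poly}(\text{input size})$, where $K=(2q/\epsilon)^{2^{O(\delta)}q/\epsilon}$.*

## 3 Computing a near-optimal policy: algorithm overview

Once a facility is open near a region, distant facilities can never again matter to that region. We use this to make regions permanently independent of one another.

Fix a hierarchy of clusters whose radii shrink by a large constant factor from one level to the next. Each cluster has an agent, and initially only the root agent is awake. An awake agent serves the points in its sleeping child clusters from a short list of facilities. It may wake a child, who receives a copy of the list and acts alone from then on. Each agent pays for every facility that it adds to its list, even if another agent has already opened it.

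Because the agents never interact, their expected costs add, however correlated their demands are. Each agent has polynomially many configurations. The best policy of this form can therefore be found by dynamic programming.

It remains to show that some policy of this form is nearly optimal. We imitate an optimal policy, waking a cluster when a facility first opens near it. Points in sleeping clusters are far from all open facilities, so a coarse list serves them almost optimally.

The danger is that several agents pay for the same facility $g$. Let $\sigma$ be the distance from $g$ to the facilities opened before it, and consider the levels of the hierarchy in turn.

- Clusters near $g$ that are much smaller than $\sigma$ are still asleep when $g$ opens. They inherit $g$ for free.
- At the first level above $\sigma$, the clusters are typically much larger than $\sigma$. So typically only one of them needs $g$.
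- At higher levels, an earlier facility typically stands in for $g$.

Thus each facility is at risk essentially at one scale and in one stage. This is why the loss accumulates neither over levels nor over time.

## 4 Algorithm details and analysis

Choose the unit of length so that distinct points are at distance at least 64. Set

$$\eta=\frac{\epsilon}{2q},\qquad \beta=2\cdot12^\delta,\qquad M=108^\delta,\qquad A=\frac{768\beta}{\eta},$$

$$b=\left\lceil\frac{2M(2\log_2A+5)}{\eta}\right\rceil,\qquad K=\left\lceil(b+5)\left(\frac{1400\cdot2^b}{\eta}\right)^{\delta}\right\rceil .$$

Then $\eta\le\frac12$ and $(1+\eta)^q\le e^{\epsilon/2}\le1+\epsilon$.

### 4.1 The hierarchy and the dynamic program

**Fact 4.1** *If $R\ge a>0$, a ball of radius $R$ contains at most $(4R/a)^\delta$ points at pairwise distances greater than $a$.*

This follows by covering the ball with balls of radius at most $a/2$.

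An *$R$-net* of $Z\subseteq V$ is a maximal subset $Y\subseteq Z$ with pairwise distances greater than $R$. Fix an order on $V$, and construct all nets greedily in this order. For $\theta\in[1,2]$, the *carving map* $\pi:Z\to Y$ sends $z$ to the first $y\in Y$ with $c(z,y)\le\theta R$. The next lemma is standard [5, 13].

**Lemma 4.2** *Let $\theta$ be uniform in $[1,2]$. For any $x\in V$ and $a>0$, the probability that $\pi$ takes more than one value on $Z\cap B(x,a)$ is at most $\beta a/R$.*

**Proof :** We may assume $a\le R$. Suppose $\pi$ takes several values on this set, and let $y$ be the first of them. Then one point of $B(x,a)$ is within $\theta R$ of $y$ and another is not. Hence $|\theta R-c(x,y)|\le a$, and so $c(x,y)\le3R$. There are at most $12^\delta$ net points within $3R$ of $x$. For each of them, the first inequality holds with probability at most $2a/R$. ∎

The hierarchy depends on a pair $\omega=(o,\theta)$, where $o\in\{0,\dots,b-1\}$ and $\theta\in[1,2]$. A *random* $\omega$ has independent uniform coordinates.

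Let $R_\ell=2^{b\ell-o}$ and $Y_0=V$. For $\ell\ge1$, let $Y_\ell$ be an $R_\ell$-net of $Y_{\ell-1}$, with carving map $\pi_\ell:Y_{\ell-1}\to Y_\ell$. Stop at the first level with $R_\ell\ge\mathrm{diam}(V)$.

A *cluster of level $\ell$* is a nonempty preimage of a point under $\pi_\ell\circ\dots\circ\pi_1$, and that point is its *center*. Clusters of different levels are regarded as distinct. They form a tree of polynomial size, whose root is $V$ and whose leaves are the singletons. Let $\mathrm{ch}(C)$ denote the set of children of $C$.

**Lemma 4.3** *The hierarchy has the following properties.*

1. *Every point of a level-$\ell$ cluster is within $3R_\ell$ of its center.*
2. *Every cluster has at most $K$ children.*
3. *At most $M$ level-$\ell$ clusters are within distance $24R_\ell$ of any given point.*
4. *For fixed $o$ and $\ell\ge1$, a ball $B(x,a)$ meets two level-$\ell$ clusters with probability at most $\beta(a+3R_{\ell-1})/R_\ell$.*

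**Proof :** The distance in (1) is at most $2(R_1+\dots+R_\ell)\le3R_\ell$. The centers of the children of a level-$\ell$ cluster lie within $2R_\ell$ of its center, so by Fact 4.1 there are at most $(8\cdot2^b)^\delta\le K$ of them. The centers of the clusters in (3) lie in a ball of radius $27R_\ell$, so there are at most $108^\delta$. For (4), the level-$(\ell-1)$ centers of all points of $B(x,a)$ lie in $B(x,a+3R_{\ell-1})$. Apply Lemma 4.2 to $\pi_\ell$ and this ball. ∎

**Definition 4.4** *A* configuration *is a triple $z=(C,L,U)$, where $C$ is a cluster, $L\subseteq V$ is a list of at most $K$ points, and $U\subseteq\mathrm{ch}(C)$ is the set of sleeping children. Its* territory *$T(C,U)$ is the union of the clusters in $U$, or $C$ itself if $C$ has level 0.*

*A* local policy *starts with one awake agent, in configuration $z_0=(V,\emptyset,\mathrm{ch}(V))$. In each stage, every awake agent moves from its configuration $(C,L,U)$ to a configuration $(C,L',U')$ with $U'\subseteq U$. The move may depend on the history. If the current data is $(f,\phi)$, the agent is charged*

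$$f(L'\setminus L)+\sum_{j\in T(C,U')}\phi_j\big(c(j,L')\big).$$

*Each child $C'\in U\setminus U'$ wakes in configuration $(C',L',\mathrm{ch}(C'))$ and makes its first move in the same stage. The* bill *is the sum of all charges.*

We execute a local policy by opening each facility when it first appears on a list. At the end of every stage the territories partition $V$, and all listed facilities are open. The true cost is therefore at most the bill.

For a Markov instance and $z=(C,L,U)$, define

$$\begin{aligned}W(s,z)=\min_{z'=(C,L',U')}\Big\{\,&f^s(L'\setminus L)+\sum_{j\in T(C,U')}\phi^s_j\big(c(j,L')\big)\\&+\sum_{C'\in U\setminus U'}W\big(s,(C',L',\mathrm{ch}(C'))\big)+\sum_{s'}p(s,s')\,W(s',z')\Big\},\end{aligned}\tag{2}$$

where the minimum is over all moves from $z$. The algorithm appears in Figure 1.

> **LocalPlan**
>
> L1. Enumerate all hierarchies that arise from some $\omega$.
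>
> L2. For each one, evaluate (2). Take the states in reverse topological order and, within a state, take the clusters from the leaves up.
>
> L3. Return the hierarchy that minimizes $W(s_0,z_0)$, together with the minimizing moves in (2).

Figure 1: The algorithm for Markov instances.

**Lemma 4.5** *For each hierarchy, $W(s_0,z_0)$ is the least expected bill of a local policy, and the minimizing moves attain it. LocalPlan runs in time $n^{O(K)}\cdot\mathrm{poly}(\text{input size})$.*

**Proof :** Consider an agent about to move from $z$ in state $s$, after any history. We claim that the expected future charges of this agent, together with those of the agents it goes on to wake directly or indirectly, are at least $W(s,z)$. We also claim equality under the minimizing moves. Both claims follow by induction in the order of step L2. The first two terms in (2) are the immediate charge, the third accounts for the children woken now, and the last accounts for everything else, by the Markov property.

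For fixed $o$, the hierarchy changes only when $\theta$ reaches a value $c(x,y)/R_\ell$. So there are polynomially many hierarchies. Each cluster has at most $(n+1)^K2^K$ configurations. The finite values of $W$ have polynomial bit length, since no path uses an arc twice. ∎

### 4.2 Imitating an arbitrary policy

**Theorem 4.6** *For each $\omega$ there is an online rule that turns any sequence $F_1\subseteq F_2\subseteq\cdots$ of subsets of $V$ into moves of the agents, with the following properties.*

1. *At the end of stage $t$, the agent whose territory contains $j$ has a list $L$ with $c(j,L)\le(1+\eta)\,c(j,F_t)$.*
2. *In stage $t$, agents are charged only for facilities in $F_t\setminus F_{t-1}$.*
3. *For a fixed sequence and random $\omega$, each facility is charged at most $1+\eta$ times in expectation.*

We first describe the rule. For each integer $h$, let $\mathcal P_h$ be the partition of $V$ given by the carving map of a $2^{h-2}$-net of $V$, using the same $\theta$. Its parts have diameter at most $2^h$.

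Order the facilities of the sequence by the stage in which they open, breaking ties by the order on $V$. Let $\sigma(g)$ be the distance from $g$ to the nearest earlier facility; it is $\infty$ for the first one. Call $g$ an *$h$-leader* if it is the earliest facility in its part of $\mathcal P_h$.

An $h$-leader is separated from its nearest earlier facility. By Lemma 4.2, this has probability at most $4\beta\sigma(g)/2^h$. Summing over $h$, for every $x>0$ we obtain

$$\Pr_\theta\big[g\text{ is an }h\text{-leader for some }h\text{ with }2^h\ge x\big]\le\frac{8\beta\,\sigma(g)}{x}. \tag{3}$$

Call $g$ *relevant* to a cluster $C$ of level $\ell\ge1$ if there is an $h$ such that

$$g\text{ is an }h\text{-leader},\qquad \tfrac13\eta R_{\ell-1}\le2^h\le8\eta R_\ell,\qquad c(g,C)\le3\cdot2^h/\eta. \tag{4}$$

Call $g$ relevant to a level-0 cluster $C$ if $C=\{g\}$. Relevance is determined when $g$ opens, and it implies $c(g,C)\le24R_\ell$.

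The rule maintains the following at the end of stage $t$.

- The awake clusters are the root and all clusters $C$ with $c(C,F_t)\le R_\ell$, where $\ell$ is the level of $C$.
- The list of an awake cluster $C$ is $L_t(C)=\{g\in F_t: g\text{ is relevant to }C\}$.

The awake set only grows, and the parent of an awake cluster is awake. So the rule can be carried out from the root down in each stage. The next lemma shows that its moves are legal.

**Lemma 4.7** *Every list $L_t(C)$ has at most $K$ elements.*

**Proof :** Let $C$ have level $\ell\ge1$; the other case is trivial. At most $b+5$ integers $h$ lie in the range in (4). For each of them, the $h$-leaders satisfying (4) lie in distinct parts of $\mathcal P_h$, within $27R_\ell$ of the center of $C$. Each is within $2^{h-1}\le2R_\ell$ of the net point of its part. These net points therefore lie in a ball of radius $29R_\ell$, and they are more than $2^{h-2}\ge\eta R_{\ell-1}/12$ apart. By Fact 4.1 there are at most $(1392\cdot2^b/\eta)^\delta$ of them. ∎

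**Lemma 4.8** *Property 1 of Theorem 4.6 holds.*

**Proof :** Assume $F_t\ne\emptyset$, since otherwise there is nothing to prove. Point $j$ lies in the territory of the lowest awake cluster $C$ containing it. Let $\ell$ be the level of $C$. If $\ell=0$, then $c(j,F_t)\le R_0\le1$. So $j\in F_t$, and $j$ is on the list.

Otherwise, put $r=c(j,F_t)$. The child of $C$ containing $j$ is asleep, so $r>R_{\ell-1}$. Also $r\le7R_\ell$. For the root this follows from $r\le\mathrm{diam}(V)$; any other awake cluster has diameter at most $6R_\ell$ and is within $R_\ell$ of $F_t$.

Choose $h$ with $\eta r/2<2^h\le\eta r$. This $h$ lies in the range in (4). Take the part of $\mathcal P_h$ that contains a nearest facility of $F_t$ to $j$, and let $g\in F_t$ be its leader. Then

$$c(j,g)\le r+2^h\le(1+\eta)r\le3\cdot2^h/\eta .$$

Hence $g\in L_t(C)$, and $g$ is close enough to $j$. ∎

**Lemma 4.9** *Suppose a level-$\ell$ cluster $C$ is charged for $g$ in stage $t$. Then $g\in F_t\setminus F_{t-1}$. If $C$ is not the root, then also $\sigma(g)\le32R_\ell$.*

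**Proof :** We know that $g\in F_t$ and that $g$ is relevant to $C$.

Suppose first that $C$ was awake before stage $t$. Then $g\notin L_{t-1}(C)$, so $g\notin F_{t-1}$. If $C$ is not the root, some facility of $F_{t-1}$ is within $R_\ell$ of $C$. Hence $\sigma(g)\le24R_\ell+6R_\ell+R_\ell$.

Now suppose that $C$ wakes in stage $t$. It inherits the list $L_t(C^+)$ of its parent $C^+$, so $g$ is not relevant to $C^+$.

We claim that $c(g,C)\le R_\ell$. This is clear if $\ell=0$. Otherwise, if $c(g,C)>R_\ell$, the $h$ that witnesses (4) for $C$ has $2^h>\eta R_\ell/3$. The same $h$ then witnesses (4) for $C^+$, a contradiction. Since $C$ was asleep after stage $t-1$, the claim implies $g\notin F_{t-1}$.

Finally, choose $h$ with $\eta R_\ell/3\le2^h<2\eta R_\ell/3$. We have $c(g,C^+)\le R_\ell\le3\cdot2^h/\eta$, so $g$ would be relevant to $C^+$ if it were an $h$-leader. Thus an earlier facility shares its part of $\mathcal P_h$, and $\sigma(g)\le2^h\le R_\ell$. ∎

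**Lemma 4.10** *Property 3 of Theorem 4.6 holds.*

**Proof :** By Lemma 4.9, each cluster is charged for $g$ at most once. If $g$ is the first facility, only the root can be charged. Otherwise $\sigma=\sigma(g)$ lies in $[64,\mathrm{diam}(V)]$.

Let $\ell^*$ be the least level with $32R_{\ell^*}\ge\sigma$. This level exists and is at least 1. By Lemma 4.9, no cluster below it is charged for $g$. Put

$$R=R_{\ell^*},\qquad u=32R/\sigma\in[1,2^b),\qquad a=\lfloor\log_2u\rfloor .$$

These quantities depend on $o$ but not on $\theta$. Since $a\equiv\lfloor5-\log_2\sigma\rfloor-o\pmod b$, the value $a$ is uniform on $\{0,\dots,b-1\}$.

Let $\mathcal E$ be the event that $g$ is relevant to two clusters of level $\ell^*$. For $m\ge0$, let $\mathcal E_m$ be the event that $g$ is relevant to some cluster of level $\ell^*+1+m$. By Lemma 4.3(3), the number $X$ of charges for $g$ satisfies

$$X\le1+M\Big(\mathbf 1_{\mathcal E}+\sum_{m\ge0}\mathbf 1_{\mathcal E_m}\Big).$$

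Fix $o$, and let $x=\eta R/\sqrt u$. If $\mathcal E$ occurs, then either $g$ is an $h$-leader for some $h$ with $2^h\ge x$, or $B(g,3x/\eta)$ meets two clusters of level $\ell^*$. By (3) and Lemma 4.3(4),

$$\Pr[\mathcal E\mid o]\le\frac{256\beta}{\eta\sqrt u}+\frac{3\beta}{\sqrt u}+\frac{3\beta}{2^b}\le A\,2^{-a/2}.$$

If $\mathcal E_m$ occurs, then $g$ is an $h$-leader for some $h$ with $2^h\ge\eta R2^{bm}/3$. By (3),

$$\Pr[\mathcal E_m\mid o]\le\frac{768\beta}{\eta u2^{bm}}\le A\,2^{-(a+bm)} .$$

Now average over $a$. As $a$ and $m$ vary, $a+bm$ takes each nonnegative integer value once. Therefore

$$\mathrm E[X]\le1+\frac{2M}{b}\sum_{i\ge0}\min\{1,A2^{-i/2}\}\le1+\frac{2M(2\log_2A+5)}{b}\le1+\eta. \qquad ∎$$

Lemmas 4.7–4.10 prove Theorem 4.6.

**Corollary 4.11** *Fix a realization of the data and the decisions of any policy on it. For random $\omega$, the expected charges of the imitating local policy in each stage are at most $1+\epsilon$ times the cost of the given policy in that stage.*

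**Proof :** By properties 2 and 3, opening costs grow by a factor of at most $1+\eta$ in expectation. By property 1 and (1), service costs grow by a factor of at most $(1+\eta)^q$. ∎

**Proof of Theorem 2.1 :** Apply Corollary 4.11 to an optimal policy and average over the data. For some $\omega$, the imitating local policy has expected bill at most $(1+\epsilon)OPT$. LocalPlan examines the hierarchy of this $\omega$. By Lemma 4.5, it returns a policy whose expected bill is no larger, within the stated time. ∎

## 5 Distributions given by a black box

We now assume that the data can only be sampled. The encoding length of a sample is bounded, and the bound counts as part of the input size. There are $k$ stages, and we know a number $\lambda\ge1$ such that, with probability one,

$$f^{\tau}_i\le\lambda f^t_i\qquad\text{for all }i\text{ and all }t<\tau. \tag{5}$$

For $k=2$ this is the assumption of [23]. The one-set example in Section 7 of that paper, read as a single facility site, shows that $\Omega(\lambda)$ samples are necessary. The expectations below include the algorithm's own randomness.

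### 5.1 Any number of independent stages

Suppose that $\xi_1,\dots,\xi_k$ are independent and that each has its own black box. Within a stage, all demands and prices may be correlated.

**Theorem 5.1** *Fix $\delta$, $q$ and $\epsilon\in(0,1]$. For independent stages satisfying (5), there is a randomized policy of expected cost at most $(1+\epsilon)OPT$ that runs in time polynomial in the input size, $k$ and $\lambda$.*

We cannot simply estimate (2), because rare and expensive data may dominate its value. Instead, we plan for ordinary data and start afresh when exceptional data appear. Define the *magnitude* of $\xi=(f,\phi)$ by

$$\mu(\xi)=\sum_{j\in V}\ \min_{X\subseteq V,\ |X|\le1}\big\{f(X)+\phi_j(c(j,X))\big\}.$$

Use the parameters of Section 4 with $\epsilon/4$ in place of $\epsilon$. Let $m$ and $S$ bound the numbers of clusters and configurations in any hierarchy. Set $\gamma=\epsilon/(8k)$ and $N_0=\lceil k\lambda/\gamma\rceil$. Let $N$ be the least positive integer with

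$$2k^3mN_0n\lambda\sqrt{\ln(2kS)/(2N)}\le\gamma. \tag{6}$$

The policy is Run$(1,\xi_1)$, given in Figure 2.

> **Run$(t,\xi)$** [Called in stage $t$ after observing $\xi_t=\xi$.]
>
> R1. Draw $N_0$ samples for each later stage. Let $\Theta$ be the largest magnitude among these samples and $\xi$. Call data *ordinary* if its magnitude is at most $\Theta$.
>
> R2. Choose a random $\omega$, and draw $N$ fresh samples for each later stage. Set $\hat G_{k+1}=0$. For $\tau=k,\dots,t$, define $\hat W_\tau(\xi',z)$ by (2) with data $\xi'$, replacing the last sum by $\hat G_{\tau+1}(z')$. For $\tau>t$, let $\hat G_\tau(z)$ be the average of $\mathbf 1[\xi'\text{ ordinary}]\,\hat W_\tau(\xi',z)$ over the $N$ samples $\xi'$ for stage $\tau$.
>
> R3. Starting from $z_0$, make the moves that attain $\hat W_\tau(\xi_\tau,\cdot)$ while the observed data are ordinary. At the first stage $\tau$ whose data is not ordinary, discard all agents and call Run$(\tau,\xi_\tau)$.

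Figure 2: The policy for independent stages.

**Proof of Theorem 5.1 :** There are at most $k$ calls, each taking polynomial time.

Let $J_t(\xi)$ be the optimal expected cost of stages $t,\dots,k$, given $\xi_t=\xi$ and no open facilities. Put $\alpha_t=(1+\epsilon/4)(1+2\gamma)^{k+1-t}$. We show by backward induction that Run$(t,\xi)$ has expected bill at most $\alpha_tJ_t(\xi)$. This suffices, since $\alpha_1\le e^{\epsilon/2}\le1+\epsilon$.

Fix $t$ and $\xi$ with $J=J_t(\xi)<\infty$, and fix an optimal policy for this subproblem. Let $Z$ be its realized cost, and write $Z=Z_{<\tau}+Z_{\ge\tau}$ for its split at stage $\tau$. Let $\tau^*$ be the stage of the restart in R3, or $k+1$ if there is none.

*The threshold.* Let $\tau\ge t$. In the $j$th term of $\mu(\xi_\tau)$, take $X$ to be the facility, if any, from which the optimal policy serves $j$ in stage $\tau$. By (5), this term is at most $\lambda Z$. So $\mathrm E\,\mu(\xi_\tau)\le n\lambda J$. Bounding a maximum by a sum gives $\mathrm E\,\Theta\le kN_0n\lambda J$.

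*The sampling error.* An agent can always wake its whole territory down to the singletons, and each singleton can buy its best set $X$ in every stage. This costs at most $\Theta$ per ordinary stage. Hence $0\le\hat W_\tau(\xi',z)\le k\Theta$ for ordinary $\xi'$. Define

$$\Delta=\max_{t<\tau\le k,\ z}\Big|\hat G_\tau(z)-\mathrm E_{\xi_\tau}\big[\mathbf 1[\xi_\tau\text{ ordinary}]\,\hat W_\tau(\xi_\tau,z)\big]\Big|,$$

with $\Delta=0$ if $t=k$. Given $\Theta$ and $\omega$, the function $\hat W_\tau$ depends only on samples for stages after $\tau$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables therefore give

$$\mathrm E[\Delta\mid\Theta,\omega]\le k\Theta\sqrt{\ln(2kS)/(2N)}.$$

By (6), $2km\,\mathrm E\,\Delta\le\gamma J$.

*The bill before the restart.* Fix all samples and $\omega$, and consider any local policy. Let $\mathcal Z_\tau$ be the set of configurations of its awake agents at the start of stage $\tau$. Applying the recursion for $\hat W_\tau$ to each move of that stage gives

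$$\sum_{z\in\mathcal Z_\tau}\hat W_\tau(\xi_\tau,z)\le(\text{charges in stage }\tau)+\sum_{z\in\mathcal Z_{\tau+1}}\hat G_{\tau+1}(z),$$

with equality for the moves in R3. Replacing each $\hat G_{\tau+1}(z)$ by the expectation it estimates changes the right side by at most $m\Delta$. Multiply by $\mathbf 1[\tau<\tau^*]$, take expectations over the data, and sum over $\tau$. The terms in $\hat W$ telescope.

It follows that every local policy has expected bill at least $\hat W_t(\xi,z_0)-km\Delta$ before $\tau^*$, while R3 has expected bill at most $\hat W_t(\xi,z_0)+km\Delta$. Compare R3 with the imitation of the optimal policy, and note that $\tau^*$ is independent of $\omega$. By Corollary 4.11, the expected bill before the restart is at most

$$(1+\epsilon/4)\,\mathrm E[Z_{<\tau^*}]+\gamma J. \tag{7}$$

*The bill after the restart.* Starting with nothing in stage $\tau$, one can buy everything the optimal policy has opened so far and then follow it. By (5) and the independence of the stages,

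$$J_\tau(\xi_\tau)\le\lambda Z_{<\tau}+\mathrm E[Z_{\ge\tau}\mid\xi_t,\dots,\xi_\tau].$$

The variable $Z_{<\tau}$ is independent of $(\xi_\tau,\Theta)$. By exchangeability, $\Pr[\mu(\xi_\tau)>\Theta]\le1/N_0$. Hence $\mathrm E\big[Z_{<\tau}\mathbf 1[\tau^*=\tau]\big]\le J/N_0$ for each $\tau\le k$. By induction and the choice of $N_0$, the recursive call contributes at most

$$\alpha_{t+1}\big(\mathrm E[Z_{\ge\tau^*}]+\gamma J\big). \tag{8}$$

The sum of (7) and (8) is at most $\alpha_{t+1}(1+2\gamma)J=\alpha_tJ$. ∎

### 5.2 A fixed number of correlated stages

Now let the process be an arbitrary scenario tree with $k$ levels. Given a node, the black box returns a child drawn from the conditional distribution.

**Theorem 5.2** *Fix $\delta$, $q$, $k$ and $\epsilon\in(0,1]$. For any $k$-stage process satisfying (5), there is a randomized policy of expected cost at most $(1+\epsilon)OPT$ that runs in time polynomial in the input size and $\lambda$.*

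**Proof :** Let $J(v,F)$ be the optimal expected cost from node $v$ when $F$ is already open. Let $G(v,F)=\mathrm E\,J(u,F)$ for a random child $u$ of $v$, with $G=0$ at the leaves. Thus

$$J(v,F)=\min_X\Big\{f^v(X)+\sum_j\phi^v_j(c(j,F\cup X))+G(v,F\cup X)\Big\}.\tag{9}$$

Write $J(v)=J(v,\emptyset)$. For a child $u$ of $v$, put $D(u,F)=J(u)-J(u,F)$. By (5),

$$0\le D(u,F)\le\min\{\lambda f^v(F),\,J(u)\}.$$

Applying this to a minimizer for $J(v)$ shows that $G(v,\emptyset)\le\lambda J(v)$. In particular, all these values are finite.

Set $\gamma_1=\epsilon/(20k)$, $\gamma_{t+1}=\gamma_t/(5\lambda)$ and $\gamma=\gamma_k$. Build a sample tree by drawing

$$N=\big\lceil2(\lambda/\gamma)^2\ln(2^{n+1}/\gamma)\big\rceil$$

independent children of each nonleaf node, each with weight $1/N$. This tree has polynomial size. Denote its value functions by $\hat J$ and $\hat G$. The expectation of a minimum is at most the minimum of the expectations, so $\mathrm E\,\hat J(v,F)\le J(v,F)$ by induction.

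We claim that for each node $v$ of stage $t$ there are random numbers $\kappa_v$ and $e_v\ge0$, with $\mathrm E\,e_v\le\gamma_tJ(v)$, such that

$$|\hat G(v,F)-G(v,F)-\kappa_v|\le\gamma_tf^v(F)+e_v\qquad\text{for all }F. \tag{10}$$

This is trivial at the leaves. Suppose it holds at a node $u$ of stage $t+1$. The minimizers in (9) for $J(u,F)$ and $\hat J(u,F)$ have prices at most $J(u)$ and $\hat J(u)$, respectively. Hence

$$|\hat J(u,F)-J(u,F)-\kappa_u|\le\gamma_{t+1}f^u(F)+\Big[\gamma_{t+1}\big(J(u)+\hat J(u)\big)+e_u\Big]. \tag{11}$$

Given $u$, the bracket has expectation at most $3\gamma_{t+1}J(u)$.

Let $u_1,\dots,u_N$ be the sampled children of $v$. Let $\mathcal B$ be the event that, for some $F$, the average of the values $D(u_i,F)$ differs from its mean by more than $\gamma f^v(F)$. Changing one sample moves this average by at most $\lambda f^v(F)/N\le\gamma f^v(F)/2$. So Hoeffding's inequality and a union bound give $\Pr[\mathcal B\mid u_i]\le\gamma$ for every $i$ and every value of $u_i$.

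For every $F$, the difference between this average and its mean is therefore at most

$$\gamma f^v(F)+\mathbf 1_{\mathcal B}\Big(\frac1N\sum_iJ(u_i)+G(v,\emptyset)\Big).$$

The second term has expectation at most $2\gamma G(v,\emptyset)$. Now average (11) over the children, and take

$$\kappa_v=\frac1N\sum_i\big(\kappa_{u_i}+J(u_i)\big)-G(v,\emptyset).$$

This gives (10). Indeed, the coefficient of $f^v(F)$ is at most $\lambda\gamma_{t+1}+\gamma\le\gamma_t$, and the remaining terms have expectation at most $(3\gamma_{t+1}+2\gamma)\lambda J(v)\le\gamma_tJ(v)$.

At the root $v$, apply Theorem 2.1 to the sample tree with accuracy $\epsilon/(4k)$, and open the first-stage set $X$ that it prescribes. Let $h$ and $\hat h$ denote the objective in (9) with $F=\emptyset$, for the true tree and the sample tree. Let $X^*$ minimize $h$. We have $f^v(X)\le\hat h(X)\le(1+\frac{\epsilon}{4k})\hat J(v)$. By (10),

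$$h(X)-h(X^*)\le\frac{\epsilon}{4k}\hat J(v)+\gamma_1\big(2\hat J(v)+J(v)\big)+2e_v .$$

Taking expectations gives $\mathrm E\,h(X)\le(1+\frac{\epsilon}{2k})J(v)$.

Repeat this procedure at each node actually reached, with the prices of open facilities set to zero. This change preserves (5). By induction on the number of remaining stages, the expected cost is at most $(1+\frac{\epsilon}{2k})^kOPT\le(1+\epsilon)OPT$. ∎

## 6 Applications

Throughout this section, the doubling dimension and $\epsilon$ are fixed.

**Two-stage facility location.** In the problem of [23, Section 6.3], the first stage has known prices and no demand, and the second stage is drawn from a black box. The two stages are trivially independent. Theorem 5.1 therefore gives a ratio of $1+\epsilon$ in expectation, in time polynomial in the input size and $\lambda$. Scenario-dependent prices and scenario-dependent scaling of the assignment costs are both allowed.

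**Online facility location with stochastic arrivals.** Suppose that $k$ clients arrive one at a time and must be served on arrival. Their locations are drawn from known distributions, or follow a known Markov chain on $V$. Take the states to be pairs consisting of a time and a location. Theorem 2.1 gives a policy within $1+\epsilon$ of the best online policy, in time polynomial in $k$ and the input size.

**Planning over many periods.** Suppose that demands and prices are driven by a Markov chain of market conditions. Discount factors can be included in the data. So can a per-period operating cost: add to $f_i^s$ the expected cost of operating facility $i$ from state $s$ onward. Theorem 2.1 then applies.

**Other service costs.** Condition (1) holds for squared distances, with $q=2$. It also holds for $\phi_j(r)=\min\{d_jr,\pi_j\}$, where $\pi_j$ is a penalty for leaving $j$ unserved. All three schemes cover these variants.

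## 7 The dependence on the metric

Deterministic facility location is polynomially solvable on trees [17]. Adding a second stage rules out even an approximation scheme, on trees and hence on planar graphs.

**Theorem 7.1** *There is an $\epsilon_0>0$ such that approximating 2-stage stochastic facility location on tree metrics within a factor $1+\epsilon_0$ is NP-hard. This holds with explicitly listed scenarios of three clients each, and with prices that do not depend on the scenario.*

**Proof :** Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than 1 [1]. Components equal to $K_4$ can be solved separately. Any cubic graph without such a component can be 3-colored in polynomial time [19]. Take such a graph with $m$ edges, a proper coloring $\chi$, and minimum vertex cover size $\nu$. Note that $\nu\ge m/3$.

Build a tree with a root $r$, joined to three hubs $h_1,h_2,h_3$ by edges of length 2. For each graph vertex $u$, attach a path $h_{\chi(u)},y_u,x_u$ with two edges of length 1. The facility sites are the hubs and the leaves $x_u$. In the first stage, a leaf costs 1 and a hub costs $m$. In the second stage, every facility costs $m$. Each edge $uv$ of the graph gives a scenario of probability $1/m$, with demand $m$ at each of $y_u$, $y_v$ and $r$.

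Postponing a hub to the second stage costs nothing. So we may assume that the first stage opens exactly the leaves $x_u$ with $u$ in some vertex set $X$.

Client $y_u$ is at distance 1 from $x_u$ and $h_{\chi(u)}$, and at distance at least 3 from every other site. Client $r$ is at distance 2 from the hubs and 4 from the leaves. If a client is not served at its least possible distance, then opening a suitable hub costs $m$ and saves at least $2m$. An optimal second stage therefore has service cost exactly $4m$.

In scenario $uv$, client $r$ requires a hub. If $X$ covers $uv$, one hub is enough for all three clients. Otherwise two facilities are necessary, because $\chi(u)\ne\chi(v)$, and two hubs suffice. The least expected cost given $X$ is thus

$$5m+|X|+\#\{\text{edges not covered by }X\}.$$

Hence $OPT=5m+\nu\le16\nu$. Given a $(1+\epsilon)$-approximate solution, add to $X$ one endpoint of each uncovered edge. The result is a vertex cover of size at most $(1+16\epsilon)\nu$. ∎

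## 8 Conclusions and discussion

In metrics of fixed doubling dimension, facility location keeps its approximation scheme under uncertainty, in each of the three models considered here. For explicit Markov chains and for independent stages, the horizon affects the running time only polynomially. On trees, by contrast, two stages already rule out such a scheme unless P = NP.

Several questions remain. Our running time is $n^{O(K)}$ because agents remember exact facility locations; we do not know whether time $g(\epsilon,\delta)\cdot\mathrm{poly}(\text{input size})$ is possible, as it is for the deterministic problem [7]. Theorem 4.6 holds for every data process, so the restrictions in Section 5 come only from the need to compute the agents' decisions. Finally, the argument relies on the fact that a nearby facility, once open, is always available. Capacities and closures both break this property, and they appear to need a different decomposition.
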